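\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{The asymptotic law of polynomial chaos coefficients for symmetric elliptic PDEs with affine random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic magnitudes and the local sign structure of the Legendre polynomial chaos coefficients of any bounded linear output of a symmetric, uniformly elliptic problem that depends affinely on a fixed number $d$ of independent uniform inputs. Existing theory bounds these coefficients from above. The GenMod method of Wentz and Doostan goes further and uses such a bound as a model for their actual size. We prove that this model is locally exact. Within each parity class of multi-indices, and outside a set of density zero, the coefficients either vanish or agree, on windows of any fixed size, with a multiple of one GenMod vector. The relative error tends to zero as the degree grows, so the signs are locally constant in the class. The decay rates depend on the direction of the multi-index and are given by the support of a distribution. Suppose also that some coefficient of degree at least $d+2$ in every variable is nonzero. Then the best $N$-term error $\sigma_N$ satisfies $\log\sigma_N\sim-(N/v)^{1/d}$, where $v$ is a volume that we identify. Moreover, an adaptive method that knows only $d$ and an ellipticity bound attains uniform error at most $\sigma_N^{1+\mu}$ from $N$ exact evaluations, for all large $N$ and a problem-dependent $\mu>0$.
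\end{abstract}

\begin{keyword}
uncertainty quantification; polynomial chaos expansion; generative model; best $N$-term approximation; Weyl functional calculus
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic task in uncertainty quantification is to approximate a quantity of interest (QoI) $u(Y)$ that depends on a random vector $Y\in\R^d$ through the solution of a partial differential equation (PDE). For uniform inputs, the standard representation is the polynomial chaos (PC) expansion
\[
u(Y)=\sum_{\alpha\in\mathbb N_0^d}c_\alpha\psi_\alpha(Y)
\]
in orthonormal Legendre polynomials. Each evaluation of $u$ requires a PDE solve, so efficient methods rely on prior knowledge of the array $(c_\alpha)$.

For elliptic problems with affine inputs, this knowledge consists mainly of upper bounds \cite{CDS,Beck,BCM}. The bounds justify compressed sensing \cite{DO} and quasi-optimal index sets \cite{Beck,TWZ}. Tran, Webster and Zhang \cite{TWZ} found the sharp asymptotics of sums of such bounds, which gives upper estimates $\exp(-cN^{1/d})$ for the best $N$-term error. Lower bounds are known for particular examples \cite{BCM,BCD} and in the worst case over classes of holomorphic functions \cite{ADM}. These results do not determine the size or the signs of the coefficients of a general given problem.

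Wentz and Doostan \cite{WD} proposed to treat the bound of \cite{Beck} as a description of the coefficients. Building on compressed sensing with generative models \cite{Bora,Dhar}, their GenMod method fits
\begin{equation}\label{eq:genmod}
c_\alpha\approx \zeta_\alpha\,C\,\frac{|\alpha|!}{\alpha!}\prod_{j=1}^d(1+\alpha_j)^{h_j}e^{-g_j\alpha_j}+\nu_\alpha ,
\end{equation}
where $\nu$ is sparse and the signs $\zeta_\alpha$ are estimated separately. In their experiments this outperforms sparse solvers at small sample sizes. They point out that the underlying bound neither forces the magnitudes to follow \eqref{eq:genmod} nor says anything about signs. This raises three questions. Do the coefficients of a PDE follow such a law? Do their signs have structure? Can a generative model provably outperform sparsity on a given problem?

\subsection{Our contribution}

We answer these questions asymptotically, for fixed $d$ and growing degree or sample size. We consider any bounded linear QoI of any symmetric, uniformly elliptic problem with affine uniform inputs. No spatial regularity is assumed.

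First, the coefficient array is exactly a superposition of GenMod vectors, weighted by a compactly supported distribution on the space of \emph{real} rate vectors (Theorem~\ref{thm:rep}).

Second, cancellation in this superposition is rare. In each parity class, outside a set of density zero, the coefficients either vanish or follow the largest GenMod vector in the support of the corresponding part of the distribution. This holds for their exponential size, for ratios of nearby coefficients, and hence for relative signs (Theorem~\ref{thm:law}). This is the main result.

Third, under a mild nondegeneracy condition, we obtain the exact exponential rate of the best $N$-term error $\sigma_N$ of the given QoI (Theorem~\ref{thm:nterm}). Under the same condition, a generative-plus-sparse approximation built from $N$ adaptively chosen exact evaluations has error at most $\sigma_N^{1+\mu}$ for large $N$, with $\mu>0$ depending on the problem (Theorem~\ref{thm:alg}). The comparison is with the true best $N$-term error, so it needs the lower bounds of Theorem~\ref{thm:law}.

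Finally, for the diffusion equation we bound the decay rates explicitly. The bound is exact for generic loads and QoIs when the range of the relative coefficient fluctuations is convex (Theorem~\ref{thm:explicit}).

Several ideas come from earlier work. The distribution is supplied by the Weyl functional calculus \cite{Taylor,Anderson}; see \cite{MP} for related uses of symmetrized calculus and numerical ranges. Rodrigues' formula is combined with a shifted expansion point in \cite{BCM}, and we use a variant of that shift. For $d=1$, regular growth and rare sign changes belong to the classical theory of gap and density theorems \cite{Levinson}. Growth of Fourier--Laplace transforms in several variables is treated in \cite[Chapter~16]{Hor2}. Lemma~\ref{lem:lattice} is a lattice analogue of a principle used by Donnelly and Fefferman \cite{DF}. For explicit rational generating functions, finer asymptotics are available \cite{PW}. To our knowledge, no two-sided law or sign theorem for general multi-parameter problems of this class was previously known.

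Section~\ref{sec:methods} describes the setting, the model and the algorithm. Section~\ref{sec:previous} collects the earlier results that we use. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} discusses their limits.

\section{Methods}\label{sec:methods}

\subsection{PDE}

Let $Y$ be uniform on $\Gamma=[-1,1]^d$. The model problem, on a bounded domain $\mathcal D$, is
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla U)=f\ \text{ in }\mathcal D,\qquad U=0\ \text{ on }\partial\mathcal D,\qquad a(x,y)=a_0(x)+\sum_{j=1}^d b_j(x)y_j ,
\end{equation}
where $a_0,b_j\in L^\infty(\mathcal D)$ and $a\ge a_{\min}>0$ on $\mathcal D\times\Gamma$. Equip $V=H_0^1(\mathcal D)$ with the inner product $\int a_0\nabla v\cdot\nabla w$. Define $A_j$ by $\ip{A_jv}{w}=-\int b_j\nabla v\cdot\nabla w$, and write $y\cdot A=\sum_jy_jA_j$. Identify the load and a bounded linear QoI with their Riesz representatives $f,g\in V$. The following assumption then holds with any $\theta\in(0,1)$ that bounds $\sum_j|b_j|/a_0$. It is in force throughout the paper.

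\begin{assumption}\label{as:1}
$A_1,\dots,A_d$ are bounded self-adjoint operators on a real Hilbert space $V$, and $\|y\cdot A\|\le\theta$ for all $y\in\Gamma$, where $0<\theta<1$. For some $f,g\in V$,
\[
U(y)=(I-y\cdot A)^{-1}f,\qquad u(y)=\ip{g}{U(y)}.
\]
\end{assumption}

The same reduction applies to every bounded, symmetric, uniformly coercive bilinear form that is affine in $y$. Examples are linear elasticity and Galerkin discretizations of \eqref{eq:pde}.

\subsection{Polynomial chaos expansion}

We write $|\cdot|$ for the $\ell_1$ norm of a vector, $\xi^\alpha=\prod_j\xi_j^{\alpha_j}$ and $\alpha!=\prod_j\alpha_j!$. Let $c_\alpha=\E[u(Y)\psi_\alpha(Y)]$. The best $N$-term error is
\[
\sigma_N=\min_{\#\Lambda\le N}\Big(\sum_{\alpha\notin\Lambda}c_\alpha^2\Big)^{1/2}.
\]
It bounds from below the $L^2$ error of any method that returns at most $N$ nonzero coefficients.

Truncating the Neumann series approximates $u$ by a polynomial of degree less than $n$, with uniform error at most $\|f\|\|g\|\theta^n/(1-\theta)$. Together with the usual bound on Legendre polynomials, this gives
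\begin{equation}\label{eq:apriori}
|c_\alpha|\le C\theta^{|\alpha|},\qquad \|\psi_\alpha\|_\infty\le(2|\alpha|+1)^{d/2}.
\end{equation}

\begin{definition}
Put $m=d+1$. The QoI is \emph{nondegenerate} if $c_\alpha\ne0$ for at least one $\alpha$ with $\min_j\alpha_j>m$.
\end{definition}

For $\eps\in\{0,1\}^d$ we write $\alpha\equiv\eps$ if $\alpha\in\eps+2\mathbb Z^d$. These are the \emph{parity classes}.

\subsection{Generative model based on coefficient decay}

For a rate vector $\xi\in\R^d$ define
\begin{equation}\label{eq:G}
G_\alpha(\xi)=M_\alpha\,\xi^\alpha,\qquad M_\alpha=\frac{|\alpha|!}{\alpha!}\prod_{j=1}^d(1+2\alpha_j)^{1/2}.
\end{equation}
We call $G(\xi)$ a GenMod vector. It is the model \eqref{eq:genmod} with $e^{-g_j}=|\xi_j|$, with signs $\sgn\xi^\alpha$, and with $(1+2\alpha_j)^{1/2}$ as the algebraic factor.

Let $\R_+^d=(0,\infty)^d$, and for $\omega\in\R_+^d$ let $H(\omega)=\sum_j\omega_j\log(|\omega|/\omega_j)$. By Stirling's formula,
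\begin{equation}\label{eq:stirling}
\log M_\alpha=H(\alpha)+O(\log(2+|\alpha|)).
\end{equation}
For a subset $X$ of $\Delta=\{r\in[0,\infty)^d:|r|\le\theta\}$, define
\begin{equation}\label{eq:hX}
h_X(\omega)=\sup_{r\in X}\ \omega\cdot\log r,\qquad
\Omega_X=\{\omega\in\R_+^d:H(\omega)+h_X(\omega)\ge-1\}.
\end{equation}
Logarithms are taken componentwise. If $X\cap\R_+^d$ is empty, then $h_X\equiv-\infty$. Otherwise $h_X$ is finite, convex, homogeneous of degree one, and decreasing in each variable. Jensen's inequality gives $H(\omega)+h_X(\omega)\le|\omega|\log\theta$. Hence
\[
\Omega_X\subset\{|\omega|\le\ell\},\qquad \ell:=1/\log(1/\theta).
\]

\subsection{Optimization problem and algorithm}

The algorithm first learns the decay rates from a small fraction of the samples. It then describes one block of coefficients by a GenMod vector times a polynomial in $\alpha$. The other significant coefficients are left free and form the sparse part.

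\begin{definition}
A \emph{block} is a tuple $(\eps,\omega,r,\delta,\rho,\gamma)$ with rational entries, where $\eps\in\{0,1\}^d$, $\omega,r\in\R_+^d$, $0<2\delta<\rho<\min_j\omega_j$ and $\gamma>0$. Let $Q(\omega,\delta)=\omega+[-\delta,\delta]^d$. The block is \emph{admissible} for $X\subset\Delta$ if
\begin{gather}
\max_{\omega'\in Q(\omega,\rho)}\big(h_X(\omega')-\omega'\cdot\log r\big)
+\max_{\omega'\in Q(\omega,\delta)}\big(H(\omega')+\omega'\cdot\log r\big)
-\gamma\log\frac\rho\delta<-1,\label{eq:B1}\\
2^{-d}\vol\big(Q(\omega,\delta)\cap\Omega_X\big)>2\gamma^d.\label{eq:B2}
\end{gather}
\end{definition}

The first condition will ensure accuracy, and the second a saving in parameters. We fix an enumeration of all blocks.

\begin{algo}\label{alg}
The inputs are $d$, $\theta$, a budget $N$, and a routine that evaluates $u$.
\begin{enumerate}
\item Let $n=\lfloor N^{1/(3d)}\rfloor$. Compute approximations $\hat c_\alpha$ of $c_\alpha$, $|\alpha|\le n$, by the tensor Gauss--Legendre rule with $n^{2d}$ nodes.
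\item For each $\eps$, choose a nonempty compact set $X_\eps\subset\Delta$ that minimizes, over such sets $X$,
\begin{equation}\label{eq:fit}
\sum_{\alpha\equiv\eps,\ \alpha\in\R_+^d,\ |\alpha|\le n}\Big|\,|\hat c_\alpha/M_\alpha|^{1/n}-e^{h_X(\alpha/n)}\Big| .
\end{equation}
\item Among the first $N$ blocks, select the first $(\eps,\omega,r,\delta,\rho,\gamma)$ that is admissible for its own $X_\eps$. If there is none, select the first block.
\item For integers $T\ge1$ put $B_T=\{\alpha\equiv\eps:\alpha/T\in Q(\omega,\delta)\}$ and
\[
\Lambda_T=\{\alpha:|\alpha|\le\ell T,\ \min_j\alpha_j\le m\}\ \cup\ \bigcup_{\eps'}\{\alpha\equiv\eps':\alpha/T\in\Omega_{X_{\eps'}}\}.
\]
Let $\mathcal S_T$ be the span of the list
\begin{equation}\label{eq:list}
\psi_\alpha\quad(\alpha\in\Lambda_T\setminus B_T),\qquad
\sum_{\alpha\in B_T}\alpha^\beta G_\alpha(r)\psi_\alpha\quad(\beta\in\mathbb N_0^d,\ |\beta|\le\gamma T).
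\end{equation}
Take the largest $T$ for which the list has at most $N-n^{2d}$ entries. If there is none, return zero.
\item Choose $\dim\mathcal S_T$ points of $\Gamma$ that maximize the absolute value of the interpolation determinant of $\mathcal S_T$. Return the interpolant $\hat u_N\in\mathcal S_T$ of $u$ at these points.
\end{enumerate}
\end{algo}

The minimum in Step~2 exists by compactness, since $X$ needs at most one point per term of the sum. The algorithm uses at most $N$ evaluations.

\subsection{Notational notes}

A set $E\subset\mathbb N_0^d$ has \emph{density zero} if $\#\{\alpha\in E:|\alpha|\le n\}=o(n^d)$. We write $P(s_0,L)\subset\mathbb C^d$ for the closed polydisc with center $s_0$ and radius $L$, $e_j$ for the unit vectors, and $\circ$ for the componentwise product. Unless stated otherwise, constants and $o(\cdot)$ terms may depend on the problem.

\section{Previous Theoretical Results}\label{sec:previous}

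\subsection{The Weyl functional calculus}

\begin{lemma}[\cite{Taylor,Anderson}]\label{lem:weyl}
Let $A_1,\dots,A_d$ be any bounded self-adjoint operators on a real Hilbert space. Let $K\subset\R^d$ be a compact convex set that contains $(\ip{v}{A_jv})_{j}$ for every unit vector $v$. For all vectors $f,g$ there is a real distribution $W$, supported in $K$, such that
\[
\ip{W}{(z\cdot\xi)^n}=\ip{g}{(z\cdot A)^nf}\qquad(z\in\R^d,\ n\ge0),
\]
and $|\ip{W}{\varphi}|\le(2\pi)^{-d}\|f\|\|g\|\|\hat\varphi\|_{L^1}$ for all test functions $\varphi$.
\end{lemma}

Indeed, the entire function $\ip{g}{e^{-iz\cdot A}f}$ has modulus at most $\|f\|\|g\|\exp(\max_{\xi\in K}\xi\cdot\operatorname{Im}z)$. By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor1}, it is the Fourier transform of such a $W$.

\subsection{Distributions, convex functions and logarithmic derivatives}

We use the following standard facts.
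\begin{enumerate}
\item[(F1)] A compactly supported distribution is determined by its moments. If it has order at most $m$, it acts on $C^m$ functions. It annihilates those whose derivatives of order at most $m$ vanish on its support \cite[Theorem~2.3.3]{Hor1}.
\item[(F2)] A finite convex function $h$ on an open convex set is differentiable almost everywhere. If it is differentiable at $\omega$, then all its subgradients at $\omega'$ tend to $\nabla h(\omega)$ as $\omega'\to\omega$ \cite[Theorem~25.5 and Corollary~24.5.1]{Rock}.
\end{enumerate}
We also need a classical weak-type estimate in the style of Boole and Loomis \cite{Loomis}. We recall the harmonic measure proof.

\begin{lemma}\label{lem:boole}
Let $p\ne0$ be a real polynomial of degree at most $n$, and let $\kappa>0$. Then $Z=\{t\in\R:|p'(t)|\ge\kappa|p(t)|\}$ has measure at most $4n/\kappa$.
\end{lemma}

\begin{proof}
We may assume $\deg p=n\ge1$. Let $s_1,\dots,s_n$ be the zeros, with those in the upper half-plane replaced by their conjugates. The function $S(z)=\sum_k(z-s_k)^{-1}$ maps the upper half-plane to the lower one, and $\re S=p'/p$ on $\R$. Let $\phi$ be the harmonic measure of $\R\setminus[-\kappa,\kappa]$ in the lower half-plane. Since $\phi(w)\ge1/2$ for $|w|\ge\kappa$, the Poisson formula gives
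\[
\phi(S(iR))\ge\frac1{2\pi}\int_Z\frac{R\,dt}{t^2+R^2}.
\]
The left side is $(1+o(1))\,2n/(\pi\kappa R)$. Multiply by $R$ and let $R\to\infty$.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Theoretical results for general symmetric problems}

\begin{theorem}\label{thm:rep}
Under Assumption~\ref{as:1} there is a unique real distribution $W$, supported in $\{\xi\in\R^d:|\xi|\le\theta\}$, such that
\[
c_\alpha=\ip{W}{G_\alpha}\qquad\text{for all }\alpha\in\mathbb N_0^d .
\]
It is bilinear in $(f,g)$ and satisfies
\begin{equation}\label{eq:order}
|\ip{W}{\varphi}|\le C_{d,\theta}\|f\|\|g\|\|\varphi\|_{C^m(\Gamma)}.
\end{equation}
\end{theorem}

Symmetries of the PDE can remove entire parity classes, so we treat the classes separately. Define
\[
\ip{W_\eps}{\varphi}=2^{-d}\sum_{\zeta\in\{-1,1\}^d}\zeta^\eps\ip{W}{\varphi(\zeta\circ\cdot)},\qquad
\Sigma_\eps=\supp W_\eps\cap\R_+^d .
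\]
The support of $W_\eps$ is invariant under sign changes of the coordinates. Its moment of order $\alpha$ is $c_\alpha/M_\alpha$ if $\alpha\equiv\eps$, and zero otherwise.

Write $h_\eps=h_{\Sigma_\eps}$ and $\Omega_\eps=\Omega_{\Sigma_\eps}$. If $\Sigma_\eps\ne\emptyset$, the supremum defining $h_\eps(\omega)$ is attained, because $\prod_j|\xi_j|^{\omega_j}$ has a positive maximum on $\supp W_\eps$. Let $r(\omega)\in\Sigma_\eps$ be any maximizer. Thus $G_\alpha(r(\alpha))=\max_{r\in\Sigma_\eps}G_\alpha(r)$.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{as:1} hold and fix $\eps\in\{0,1\}^d$.

If $\Sigma_\eps=\emptyset$, then $c_\alpha=0$ for all $\alpha\equiv\eps$ with $\min_j\alpha_j>m$.

If $\Sigma_\eps\ne\emptyset$, there is a set $E$ of density zero such that, as $|\alpha|\to\infty$ with $\alpha\equiv\eps$ and $\alpha\notin E$,
\begin{equation}\label{eq:size}
|c_\alpha|=e^{o(|\alpha|)}\max_{r\in\Sigma_\eps}G_\alpha(r),
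\end{equation}
and, for every fixed $\beta\in\mathbb Z^d$,
\begin{equation}\label{eq:ratio}
\frac{c_{\alpha+2\beta}}{c_\alpha}=(1+o(1))\,\frac{G_{\alpha+2\beta}(r(\alpha))}{G_\alpha(r(\alpha))}.
\end{equation}
In particular, $\sgn c_{\alpha+2\beta}=\sgn c_\alpha\ne0$ for all but finitely many such $\alpha$. The upper bound in \eqref{eq:size} holds for all $\alpha\equiv\eps$ with $\min_j\alpha_j>m$.
\end{theorem}

The signs are therefore very different from independent random signs, for which neighbors agree half of the time.

\begin{theorem}\label{thm:nterm}
Let Assumption~\ref{as:1} hold and let $u$ be nondegenerate. Then $v=2^{-d}\sum_\eps\vol\Omega_\eps$ is positive and finite, and
\[
\lim_{T\to\infty}\frac{\#\{\alpha:|c_\alpha|\ge e^{-T}\}}{T^d}=v,\qquad
\lim_{N\to\infty}\frac{\log\sigma_N}{N^{1/d}}=-v^{-1/d}.
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{as:1} hold and let $u$ be nondegenerate. There are $\mu>0$ and $N_0$, depending on the problem, such that Algorithm~\ref{alg} with exact evaluations satisfies
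\[
\|u-\hat u_N\|_{L^\infty(\Gamma)}\le\sigma_N^{1+\mu}\qquad\text{for all }N\ge N_0 .
\]
\end{theorem}

The statements about magnitudes extend to the full solution. Let $U_\alpha=\E[U(Y)\psi_\alpha(Y)]$, and define $\sigma_N(U)$ with $\|U_\alpha\|$ in place of $|c_\alpha|$.

\begin{corollary}\label{cor:full}
Under Assumption~\ref{as:1}, suppose $U_\alpha\ne0$ for some $\alpha$ with $\min_j\alpha_j>m$. Then the vanishing statement and \eqref{eq:size} in Theorem~\ref{thm:law}, and Theorems~\ref{thm:nterm} and~\ref{thm:alg}, hold for $U$. Here absolute values are replaced by norms, and the sets $\Sigma_\eps$ are those of a suitable QoI $g_*$. In particular, the Kolmogorov $N$-width of $U(\Gamma)$ in $V$ is at most $\sigma_N(U)^{1+\mu}$ for large $N$.
\end{corollary}

Larger gains of widths over polynomial approximation are known for specially structured coefficients \cite{BC}. Corollary~\ref{cor:full} needs no such structure.

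\begin{remark}
The exceptional set cannot be removed. Let $d=2$, let $\xi\in\Delta$ have distinct positive entries, and let $\xi'$ be $\xi$ with its entries exchanged. The output $u(y)=(1-\xi\cdot y)^{-1}-(1-\xi'\cdot y)^{-1}$ has $c_{(n,n)}=0$ for all $n$. Self-adjointness cannot be removed either. If $d=1$ and $A_1$ is $\theta$ times a rotation by a right angle, then $(1+\theta^2y^2)^{-1}$ is an output, and its even coefficients alternate in sign.
\end{remark}

\begin{remark}
The theorems also apply to \emph{slices}, in which the entries of $\alpha$ outside a set $J$ of coordinates are fixed, say to $\alpha'$. Let $t$ denote the variables outside $J$, and put $D(t)=I-\sum_{j\notin J}t_jA_j$. The slice is the coefficient array of the problem on $L^2_t(V)$ with operators $D^{-1/2}A_jD^{-1/2}$, $j\in J$, and vectors $D^{-1/2}f$ and $\psi_{\alpha'}D^{-1/2}g$. This problem satisfies Assumption~\ref{as:1} with the same $\theta$. A degenerate expansion is carried by finitely many slices of lower dimension.
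\end{remark}

\subsection{Theoretical results for the diffusion equation}

For $t\in\Gamma$ and $|\xi|<1$ put
\[
w_j(t)=\frac{1-t_j^2}{2},\qquad \pi(\xi,t)=\frac{w(t)\circ\xi}{1-\xi\cdot t}.
\]
For a compact set $X\subset\{|\xi|\le\theta\}$ put
\[
h^*_X(\omega)=\max_{\xi\in X,\ t\in\Gamma}\ \sum_{j=1}^d\omega_j\log|\pi_j(\xi,t)| .
\]

\begin{theorem}\label{thm:explicit}
For problem \eqref{eq:pde}, let $\mathcal R$ be the essential range of $-(b_1,\dots,b_d)/a_0$, and let $K$ be its convex hull.
\begin{enumerate}
\item[(a)] For all $f,g$ and $\eps$, we have $h_\eps\le h_K^*$.
\item[(b)] For all $(f,g)$ in a dense $G_\delta$ subset of $V\times V$ and all $\eps$, we have $h_\eps\ge h_{\mathcal R}^*$.
\end{enumerate}
\end{theorem}

The two bounds coincide if $\mathcal R$ is convex. They also coincide if one point of $\mathcal R$ maximizes every $|\xi_j|$, since the maximum over $t$ increases with each $|\xi_j|$. An example of the second case is $a=1+\sum_j\theta_jy_j\cos(j\pi x)$ on $(0,1)$.

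\begin{remark}
Part (a) can be exponentially better than the optimized polyellipse bound \cite[Proposition~2]{TWZ}. On $(0,1)$, take $a=1+\tau(2-x)y_1+\tau(1-3x)y_2$ with $\tau=0.01$. On $K$ we have $|\xi_1\xi_2|\le2\tau^2$ and $|\xi|\le3\tau$. Hence, for all $f$ and $g$,
\[
\limsup_n|c_{(n,n)}|^{1/n}\le\frac{2\tau^2}{(1-3\tau)^2}<2.13\,\tau^2 .
\]
Ellipticity on a polyellipse with parameters $\rho_1,\rho_2$ forces $\tau(2\rho_1+\rho_2)<2$ and $\tau(\rho_1+2\rho_2)<2$. The base $(\rho_1\rho_2)^{-1}$ of that bound therefore exceeds $2.25\,\tau^2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The representation}

The Legendre coefficients turn out to be Taylor coefficients of another self-adjoint problem.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Rodrigues' formula and integration by parts give
\begin{equation}\label{eq:rodrigues}
c_\alpha=\prod_j(1+2\alpha_j)^{1/2}\ \E\Big[\frac{\partial^\alpha u(Y)}{\alpha!}\,w(Y)^\alpha\Big].
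\end{equation}
The expectation is the coefficient of $z^\alpha$ in the Taylor series of $\E\,u(Y+w(Y)\circ z)$ at $z=0$. Let $D(t)=I-t\cdot A$. On $L^2(\Gamma;V)$, with the uniform probability measure, define pointwise in $t$
\[
\tilde A_j=w_jD^{-1/2}A_jD^{-1/2},\qquad \tilde f=D^{-1/2}f,\qquad \tilde g=D^{-1/2}g .
\]
The $\tilde A_j$ are bounded and self-adjoint, and for small $z$,
\begin{equation}\label{eq:lift}
\E\,u(Y+w(Y)\circ z)=\sum_{n\ge0}\ip{\tilde g}{(z\cdot\tilde A)^n\tilde f}.
\end{equation}

For a unit vector $v\in V$, the point $\xi=(\ip{v}{A_jv})_j$ satisfies $|\xi|\le\theta$. Since $w_j(t)+\theta|t_j|\le1$,
\[
\sum_jw_j(t)|\xi_j|\le\theta-\theta\sum_j|t_j\xi_j|\le\theta(1-\xi\cdot t).
\]
Thus $|\pi(\xi,t)|\le\theta$. For a unit vector $\tilde v\in L^2(\Gamma;V)$, the point $(\ip{\tilde v}{\tilde A_j\tilde v})_j$ is an average of such points $\pi(\xi,t)$. So Lemma~\ref{lem:weyl} applies to $\tilde A,\tilde f,\tilde g$ with $K=\{|\xi|\le\theta\}$.

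The coefficient of $z^\alpha$ in \eqref{eq:lift} is then $(|\alpha|!/\alpha!)\ip{W}{\xi^\alpha}$, which proves the formula. For \eqref{eq:order}, multiply $\varphi$ by a fixed cutoff supported in $\Gamma$. Then use $\|\hat\varphi\|_{L^1}\le C_d\|\varphi\|_{C^{d+1}}$, valid for functions supported in $\Gamma$. Uniqueness and bilinearity follow from (F1).
\end{proof}

\subsection{Analytic interpolation of the coefficients}

Fix $\eps$ and write $h=h_\eps$. For $s\in\mathbb C^d$ with all $\re s_j>m$, put
\[
\varphi_s(\xi)=\prod_j(\sgn\xi_j)^{\eps_j}|\xi_j|^{s_j},\qquad F(s)=\ip{W_\eps}{\varphi_s}.
\]
The map $s\mapsto\varphi_s\in C^m(\Gamma)$ is holomorphic. Hence $F$ is holomorphic. It is real at real points, and
\begin{equation}\label{eq:cF}
c_\alpha=M_\alpha F(\alpha)\qquad(\alpha\equiv\eps,\ \min_j\alpha_j>m).
\end{equation}
The derivatives of $\varphi_s$ of order at most $m$ vanish on the coordinate hyperplanes. If $\Sigma_\eps=\emptyset$, then $W_\eps$ is supported there, and $F\equiv0$ by (F1). This proves the first statement of Theorem~\ref{thm:law}. We now assume $\Sigma_\eps\ne\emptyset$.

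\begin{lemma}\label{lem:upper}
For every $\eta>0$ there are a finite set $\Sigma'\subset\Sigma_\eps$ and a constant $C_\eta$ such that, whenever all $\re s_j>m$,
\[
|F(s)|\le C_\eta(1+|s|)^m\exp\big(\eta|\re s|+h_{\Sigma'}(\re s)\big).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the closure of $\{\zeta\circ r:r\in\Sigma_\eps,\ \zeta\in\{-1,1\}^d\}$. The open boxes $\{\xi:|\xi_j|<e^\eta r_j\text{ for all }j\}$, $r\in\Sigma_\eps$, cover this compact set. Let $\Sigma'$ index a finite subcover. Choose a smooth $\chi$, supported in the union of these boxes, that equals one near $Z$.

The distribution $(1-\chi)W_\eps$ is supported in the coordinate hyperplanes, so $F(s)=\ip{W_\eps}{\chi\varphi_s}$ by (F1). On the box of $r\in\Sigma'$, and for $|\beta|\le m$,
\[
|\partial^\beta\varphi_s|\le C(1+|s|)^m\prod_j(e^\eta r_j)^{\re s_j-\beta_j}.
\]
The finitely many factors $r^{-\beta}$ are absorbed into $C_\eta$, and \eqref{eq:order} gives the claim.
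\end{proof}

Since $h_{\Sigma'}\le h$ and $\eta$ is arbitrary, we obtain, uniformly for $s$ in a compact subset of $\{\re s\in\R_+^d\}$,
\begin{equation}\label{eq:upper}
|F(Rs)|\le\exp\big(Rh(\re s)+o(R)\big)\qquad(R\to\infty).
\end{equation}
The next lemma shows that this bound is nearly attained close to every real ray, at every large scale.

\begin{lemma}\label{lem:lower}
Let $\omega\in\R_+^d$, $r=r(\omega)$ and $\Phi(s)=F(s)r^{-s}$. Let $0<\delta<\min_j\omega_j$ and $\eta>0$. Then
$\max_{P(R\omega,\delta R)}|\Phi|\ge e^{-\eta R}$ for all large $R$.
\end{lemma}

\begin{proof}
Suppose this fails along a sequence $R\to\infty$. We will show that $W_\eps$ vanishes near $r$, which is a contradiction.

Fix $\beta\equiv\eps$ with all $\beta_j>m$. For $\re z\ge0$ put
\[
\phi(z)=F(\beta+z\omega)\,e^{-zh(\omega)}(1+z)^{-m}=r^\beta\,\Phi(\beta+z\omega)(1+z)^{-m}.
\]
By Lemma~\ref{lem:upper}, $\phi(z)e^{-\eta'z}$ is bounded for each $\eta'>0$. Let $C_\beta\ge1$ bound $|\phi|$ on the imaginary axis. The Phragm\'en--Lindel\"of principle, followed by $\eta'\to0$, gives $|\phi|\le C_\beta$ on the half-plane.

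Put $\delta'=\delta/(2\max_j\omega_j)\le1/2$. For large $R$ in the sequence, $|\phi|\le e^{-\eta R}$ on the disc $|z-R|\le\delta'R$. On the half-plane minus this disc, the function $\log|(z+R)/(z-R)|$ is bounded and harmonic. It vanishes on the imaginary axis and is at most $\log(3/\delta')$ on the circle. The maximum principle gives, outside the disc,
\[
\log\frac{|\phi(z)|}{C_\beta}\le-\frac{\eta R}{\log(3/\delta')}\log\Big|\frac{z+R}{z-R}\Big| .
\]
Fix $z$ and let $R\to\infty$. With $\kappa=2\eta/\log(3/\delta')$, which does not depend on $\beta$, we obtain
\begin{equation}\label{eq:drop}
|F(\beta+z\omega)|\le C_\beta|1+z|^m e^{(h(\omega)-\kappa)\re z}.
\end{equation}

Choose $\chi\in C_c^\infty(\R)$, supported in $[h(\omega)-\kappa/2,\infty)$, with $\chi(h(\omega))=1$. Its transform $\tilde\chi(z)=\int\chi(t)e^{-zt}dt$ satisfies
\[
|\tilde\chi(z)|\le C|z|^{-m-2}e^{-(h(\omega)-\kappa/2)\re z}\qquad(\re z\ge1).
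\]
The function $\chi_1(\xi)=\chi(\sum_j\omega_j\log|\xi_j|)$, extended by zero, is smooth and vanishes near the coordinate hyperplanes. Laplace inversion gives, for every $\nu\ge1$,
\[
\xi^\beta\chi_1(\xi)=\frac1{2\pi i}\int_{\re z=\nu}\tilde\chi(z)\,\varphi_{\beta+z\omega}(\xi)\,dz,
\]
with convergence in $C^m(\Gamma)$. Applying $W_\eps$ and using \eqref{eq:drop}, we find $\ip{\chi_1W_\eps}{\xi^\beta}=O(e^{-\kappa\nu/2})$ as $\nu\to\infty$. So this moment is zero.

The moments of $\chi_1W_\eps$ in the other parity classes vanish by symmetry. By (F1), $(\xi_1\cdots\xi_d)^{m+1}\chi_1W_\eps=0$. The multiplier is nonzero at $r$, which contradicts $r\in\supp W_\eps$.
\end{proof}

\subsection{From complex estimates to lattice points}

Lemma~\ref{lem:lower} provides one complex point where $\Phi$ is not small. We need the same at most lattice points, together with control of ratios.

\begin{lemma}\label{lem:lattice}
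For every $\kappa\in(0,1)$ there are $\lambda\ge4$, $\eta\in(0,\kappa)$ and $L_0$, depending only on $\kappa$ and $d$, with the following property. Let $L\ge L_0$ and $s_0\in\R^d$. Let $\Phi$ be holomorphic near $P(s_0,\lambda L)$ and real at real points, with
\[
\max_{P(s_0,\lambda L)}|\Phi|\le e^{\eta L},\qquad \max_{P(s_0,L)}|\Phi|\ge e^{-\eta L}.
\]
Then all but a fraction $2\kappa$ of the points $\alpha\equiv\eps$ in $Q(s_0,L)$ satisfy
\begin{equation}\label{eq:good}
|\Phi(\alpha)|\ge e^{-\kappa L},\qquad
e^{-3\kappa}\le\frac{\Phi(\alpha+te_j)}{\Phi(\alpha)}\le e^{3\kappa}\quad(-2\le t\le2,\ 1\le j\le d).
\end{equation}
\end{lemma}

\begin{proof}
Put $C_1=8ed/\kappa$ and $\lambda=2e^3C_1^d$. Choose $\eta>0$ with $\eta\le\kappa^2/(32d)$ and $4\eta\log(eC_1^d)\le\kappa$. Let $n=\lceil\eta L\rceil$, so that $n\le2\eta L$ for large $L$. The lattice points in the cube form a product of progressions of step $2$, each with at least $L/2$ terms.

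\emph{Step 1: polynomial approximation.} Let $q$ be the Taylor polynomial of $\Phi$ at $s_0$ of total degree $n$. It has real coefficients. By Cauchy's estimate, the homogeneous term of degree $k$ is at most $e^{\eta L}(2/\lambda)^k$ on $P(s_0,2L)$. On that polydisc, therefore,
\begin{equation}\label{eq:taylor}
|\Phi-q|\le e^{n}(2/\lambda)^n=e^{-2n}C_1^{-dn}.
\end{equation}
It follows that $|q(s^*)|\ge e^{-n}/2$ for some $s^*\in P(s_0,L)$.

\emph{Step 2: a discrete Remez inequality.} Let $p$ be a complex polynomial in one variable of degree at most $n$. Let $Z$ consist of at least a fraction $\kappa/d$ of one of the progressions, so that $\#Z\ge\kappa L/(2d)\ge2n$. Put $k=\lfloor(\#Z-1)/n\rfloor$. Then $kn\ge\#Z/2\ge\kappa L/(4d)$. Taking every $k$th element of $Z$ gives nodes $t_0,\dots,t_n$ with $|t_i-t_{i'}|\ge2k|i-i'|$. For $z$ in the corresponding disc of radius $L$, Lagrange interpolation gives
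\[
|p(z)|\le\max_Z|p|\sum_{i=0}^n\frac{(2L)^n}{(2k)^n\,i!\,(n-i)!}
\le\Big(\frac{2eL}{kn}\Big)^n\max_Z|p|\le C_1^n\max_Z|p| .
\]
Consequently, for fixed $z$, we have $|p|\ge C_1^{-n}|p(z)|$ on all but a fraction $\kappa/d$ of the progression.

Apply this to the first variable of $q$, with the others fixed at $s^*$. For each surviving lattice value, apply it to the second variable, and continue. All but a fraction $\kappa$ of the lattice points then satisfy
\begin{equation}\label{eq:qlarge}
|q(\alpha)|\ge\tfrac12e^{-n}C_1^{-dn}.
\end{equation}

\emph{Step 3: ratios.} Restrict $q$ to a lattice line parallel to $e_j$, and suppose that the restriction $p$ is not identically zero. Let $Z=\{|p'|\ge\kappa|p|\}$. Consider the closed intervals of length $4$ centered at the lattice points of the line.

These intervals cover almost every point at most twice. By Lemma~\ref{lem:boole}, at most $2n/\kappa$ of them lie inside $Z$. Any other interval that meets $Z$ contains a zero of the nonzero polynomial $p'^2-\kappa^2p^2$, and there are at most $6n$ such intervals. On each remaining interval, $p$ has no zero and $|p'/p|<\kappa$.

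We sum over all lines and directions. After discarding a further fraction of at most $d(8n/\kappa)/(L/2)\le\kappa$, every point that satisfies \eqref{eq:qlarge} also satisfies
\[
e^{-2\kappa}\le q(\alpha+te_j)/q(\alpha)\le e^{2\kappa}\qquad(|t|\le2,\ 1\le j\le d).
\]
At these points the error in \eqref{eq:taylor} is at most $2e^{-n}|q(\alpha)|$, and $|q(\alpha)|\ge\frac12e^{-\kappa L/2}$. This gives \eqref{eq:good} for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The case $\Sigma_\eps=\emptyset$ was settled above. The upper bound in \eqref{eq:size} follows from \eqref{eq:cF} and Lemma~\ref{lem:upper}.

Fix $\beta\in\mathbb Z^d$ and $\tau>0$. Call $\alpha\equiv\eps$ \emph{regular} if all entries of $\alpha$ and $\alpha+2\beta$ exceed $m$, and
\[
\big|\log|F(\alpha)|-h(\alpha)\big|\le\tau|\alpha|,\qquad
\Big|\frac{F(\alpha+2\beta)}{F(\alpha)\,r(\alpha)^{2\beta}}-1\Big|\le\tau .
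\]
We show that the other indices in the class have density zero. Let $\kappa$ be small in terms of $\tau$ and $\beta$, and take $\lambda,\eta$ from Lemma~\ref{lem:lattice}.

Let $\omega\in\R_+^d$ be a point where $h$ is differentiable, and put $r=r(\omega)$. The logarithm of any maximizer at $\omega'$ is a subgradient of $h$ at $\omega'$. By (F2), $\log r=\nabla h(\omega)$, and maximizers at $\omega'$ tend to $r$ as $\omega'\to\omega$. Hence every sufficiently small $\delta>0$ has these properties:
\begin{itemize}
\item $2\lambda\delta<\min_j\omega_j$;
\item $0\le h(\omega')-\omega'\cdot\log r\le\eta\delta/2$ for $\omega'\in Q(\omega,\lambda\delta)$;
\item $|r'^{\,2\beta}/r^{2\beta}-1|\le\kappa$ for every maximizer $r'$ at a point of $Q(\omega,\delta)$.
\end{itemize}
Put $\Phi(s)=F(s)r^{-s}$, $s_0=R\omega$ and $L=\delta R$. For all large $R$, the two hypotheses of Lemma~\ref{lem:lattice} follow from \eqref{eq:upper} and Lemma~\ref{lem:lower}. At a point $\alpha\in Q(s_0,L)$ that satisfies \eqref{eq:good}, we have
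\[
\big|\log|F(\alpha)|-h(\alpha)\big|\le2\kappa L\le2\kappa|\alpha| .
\]
Fix a path from $0$ to $2\beta$ made of $|\beta|$ steps $\pm2e_j$. For all but a fraction $2\kappa(|\beta|+1)+o(1)$ of the lattice points $\alpha$ in the cube, the path translated by $\alpha$ stays in the cube and all its vertices satisfy \eqref{eq:good}. Then $\Phi(\alpha+2\beta)/\Phi(\alpha)$ lies between $e^{-3\kappa|\beta|}$ and $e^{3\kappa|\beta|}$. Since $r(\alpha)$ is a maximizer at $\alpha/R$, such $\alpha$ are regular.

By (F2), these cubes $Q(\omega,\delta)$ form a Vitali cover of almost all of the simplex $\{\omega\in\R_+^d:|\omega|<1\}$. Finitely many disjoint ones, contained in the simplex, cover all but a fraction $\kappa$ of its volume. Dilate them by $R$ and let $R\to\infty$. The upper density of the irregular indices within the class is at most $\kappa+2\kappa(|\beta|+1)$. Since $\kappa$ is arbitrarily small, it is zero.

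Taking all $\beta$ and $\tau=1,\frac12,\frac13,\dots$ gives countably many sets $E_1,E_2,\dots$ of density zero. Choose an increasing sequence $n_k$ such that $E_1\cup\dots\cup E_k$ has at most $n^d/k$ elements with $|\alpha|\le n$ whenever $n\ge n_k$. The set $E=\bigcup_k\{\alpha\in E_k:|\alpha|\ge n_k\}$ has density zero, and it contains all but finitely many elements of each $E_k$. Now \eqref{eq:size} and \eqref{eq:ratio} follow from \eqref{eq:cF}.
\end{proof}

\subsection{Sparse and generative approximation}

\begin{proof}[Proof of Theorem~\ref{thm:nterm}]
By nondegeneracy, some $\Sigma_\eps$ is nonempty. For such $\eps$, the function $H+h_\eps$ is continuous, negative and homogeneous on $\R_+^d$. Thus $\Omega_\eps$ is bounded, has positive volume, and has a boundary of measure zero. For the other classes $\Omega_\eps$ is empty. Hence $0<v<\infty$.

By \eqref{eq:apriori}, only indices with $|\alpha|=O(T)$ can satisfy $|c_\alpha|\ge e^{-T}$. By Theorem~\ref{thm:law} and \eqref{eq:stirling}, all but $o(T^d)$ of the indices in this range satisfy
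\[
\log|c_\alpha|=H(\alpha)+h_\eps(\alpha)+o(T),\qquad\alpha\equiv\eps,
\]
where both sides may be $-\infty$. Counting points of $\eps+2\mathbb Z^d$ in the dilates $(1\pm o(1))T\Omega_\eps$ gives the first limit.

The $k$th largest of the $|c_\alpha|$ is therefore $\exp(-(1+o(1))(k/v)^{1/d})$. Summing squares over $k>N$ gives the second limit.
\end{proof}

\begin{lemma}\label{lem:block}
If $\Sigma_\eps\ne\emptyset$, some block of parity $\eps$ is admissible for $\Sigma_\eps$.
\end{lemma}

\begin{proof}
By (F2) and homogeneity, $h_\eps$ is differentiable at some $\omega$ with $H(\omega)+h_\eps(\omega)=-1$. Take $r=r(\omega)$. The first maximum in \eqref{eq:B1} is then $o(\rho)$. The second is at most $-1+C\delta$ for small $\delta$, with some $C\ge0$. Put $\gamma=\delta/5$ and $\rho=e^{5(C+1)}\delta$. The left side of \eqref{eq:B1} is at most $-1-\delta+o(\delta)$.

By Euler's identity, $\nabla(H+h_\eps)(\omega)\ne0$. So $\Omega_\eps$ occupies a fraction $\frac12+o(1)$ of $Q(\omega,\delta)$. The left side of \eqref{eq:B2} is $(\frac12+o(1))\delta^d$, while $2\gamma^d\le\frac25\delta^d$.

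Both inequalities hold for small $\delta$. They are open conditions, so the entries can be made rational.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $\hat h_\eps=h_{X_\eps}$. All limits are taken as $N\to\infty$.

\emph{Step 1: the fitted rates converge.} The Gauss rule has positive weights and is exact up to degree $2n^2-1$ in each variable. Truncating the Neumann series after $n^2$ terms gives $|\hat c_\alpha-c_\alpha|\le Cn^{d/2}\theta^{n^2}$ for $|\alpha|\le n$. Since $M_\alpha\ge1$ and $t\mapsto t^{1/n}$ is subadditive, replacing $\hat c_\alpha$ by $c_\alpha$ changes each term of \eqref{eq:fit} by $o(1)$, uniformly.

The terms are uniformly bounded. By Theorem~\ref{thm:law}, the choice $X=\overline{\Sigma_\eps}\cup\{0\}$ makes the sum $o(n^d)$. By minimality and the triangle inequality,
\[
\sum_\alpha\big|e^{\hat h_\eps(\alpha/n)}-e^{h_\eps(\alpha/n)}\big|=o(n^d).
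\]
For $r\in\Delta$ we have $|\partial_{\omega_j}r^\omega|\le1/(e\omega_j)$. So the functions $e^{h_X}$ are uniformly Lipschitz on compact subsets of $\R_+^d$. It follows that $e^{\hat h_\eps}\to e^{h_\eps}$ locally uniformly on the open simplex, and by homogeneity on $\R_+^d$. Thus $\hat h_\eps\to h_\eps$ locally uniformly, with limit $-\infty$ if $\Sigma_\eps=\emptyset$.

All the sets $\Omega_X$ lie in $\{|\omega|\le\ell\}$, and $\partial\Omega_\eps$ has measure zero. For every fixed cube $Q$ we therefore have $\vol(Q\cap\Omega_{X_\eps})\to\vol(Q\cap\Omega_\eps)$. Likewise, as $N,T\to\infty$,
\begin{equation}\label{eq:count}
\#\{\alpha\equiv\eps:\alpha/T\in Q\cap\Omega_{X_\eps}\}=\big(2^{-d}\vol(Q\cap\Omega_\eps)+o(1)\big)T^d .
\end{equation}

\emph{Step 2: the number of parameters.} The block of Lemma~\ref{lem:block} is admissible for $X_\eps$ when $N$ is large. So the algorithm selects among finitely many blocks. A block that is selected for infinitely many $N$ satisfies, in the limit, the non-strict forms of \eqref{eq:B1} and \eqref{eq:B2} with $X=\Sigma_\eps$. For large $N$ only such blocks are selected. Let $\gamma_*>0$ be their smallest value of $\gamma$. By \eqref{eq:B2}, $v\ge2\gamma_*^d$.

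By \eqref{eq:count}, $\#\Lambda_T=(v+o(1))T^d$ and $\#(\Lambda_T\cap B_T)\ge(2\gamma^d-o(1))T^d$. The second part of the list \eqref{eq:list} has at most $(\gamma T+1)^d$ entries. The whole list therefore has at most $(v-\gamma_*^d+o(1))T^d$ entries. With $v_*=v-\gamma_*^d/2$, the value of $T$ chosen by the algorithm satisfies, for large $N$,
\begin{equation}\label{eq:T}
T\ge\lfloor(N/v_*)^{1/d}\rfloor .
\end{equation}

\emph{Step 3: the omitted coefficients.} Let $\alpha\notin\Lambda_T$ and $|\alpha|\le\ell T$, with $\alpha\equiv\eps'$. Then $\min_j\alpha_j>m$ and $H(\alpha)+\hat h_{\eps'}(\alpha)<-T$. If $\Sigma_{\eps'}=\emptyset$, then $c_\alpha=0$.

Otherwise, fix $\eta>0$ and take the finite set $\Sigma'$ of Lemma~\ref{lem:upper}. Let $\mathbf 1=(1,\dots,1)$ and $t>0$. By monotonicity and Step~1, uniformly for $\omega'\in\R_+^d$ with $|\omega'|\le\ell$,
\[
\hat h_{\eps'}(\omega')\ge\hat h_{\eps'}(\omega'+t\mathbf 1)\ge h_{\Sigma'}(\omega'+t\mathbf 1)-o(1)\ge h_{\Sigma'}(\omega')-t\max_{r'\in\Sigma'}|\log r'|-o(1).
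\]
Choosing $t$ small, we get $h_{\Sigma'}\le\hat h_{\eps'}+\eta$ on this set for large $N$. Lemma~\ref{lem:upper} now gives $|c_\alpha|\le\exp(-T+\eta(1+\ell)T+o(T))$. Since $\eta$ is arbitrary, $|c_\alpha|\le e^{-T+o(T)}$, uniformly in these $\alpha$.

By \eqref{eq:apriori}, we also have $\sum_{|\alpha|>\ell T}|c_\alpha|\|\psi_\alpha\|_\infty\le e^{-T+o(T)}$.

\emph{Step 4: the block.} Let $m_1,m_2$ be the two maxima in \eqref{eq:B1} for the selected block, with $X=\Sigma_\eps$. Put $\Phi(s)=F(s)r^{-s}$. By \eqref{eq:upper}, $|\Phi|\le e^{Tm_1+o(T)}$ on $P(T\omega,\rho T)$. Let $q$ be the Taylor polynomial of $\Phi$ at $T\omega$ of total degree $\lfloor\gamma T\rfloor$. Cauchy's estimate gives
\[
|\Phi-q|\le2(\delta/\rho)^{\gamma T}e^{Tm_1+o(T)}\qquad\text{on }P(T\omega,\delta T).
\]
For $\alpha\in B_T$ we have $c_\alpha=G_\alpha(r)\Phi(\alpha)$ and $G_\alpha(r)\le e^{Tm_2+o(T)}$. By \eqref{eq:B1},
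\[
|c_\alpha-G_\alpha(r)q(\alpha)|\le e^{-T+o(T)}\qquad(\alpha\in B_T).
\]

\emph{Step 5: interpolation.} The function
\[
\sum_{\alpha\in\Lambda_T\setminus B_T}c_\alpha\psi_\alpha+\sum_{\alpha\in B_T}G_\alpha(r)q(\alpha)\psi_\alpha
\]
belongs to $\mathcal S_T$. By Steps~3 and~4, it is within $e^{-T+o(T)}$ of $u$ on $\Gamma$. The interpolation points maximize the determinant, so Cramer's rule bounds every cardinal function by one. The interpolation operator therefore has norm at most $N$, and
\[
\|u-\hat u_N\|_\infty\le(1+N)e^{-T+o(T)}.
\]
By \eqref{eq:T} and Theorem~\ref{thm:nterm}, the claim holds for every $\mu$ with $0<\mu<(v/v_*)^{1/d}-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Fix $f$. For each $\eps$ and each rational open ball $O\subset\R_+^d$, the vectors $g$ for which $W_\eps$ vanishes on $O$ form a closed subspace of $V$. By Baire's theorem, some unit vector $g_*$ avoids all of these subspaces that are proper. Then $\Sigma_\eps(g)\subset\Sigma_\eps(g_*)$ for all $g$ and $\eps$.

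If $\Sigma_\eps(g_*)$ is empty, the vanishing statement holds for every $g$, hence for $U$. Otherwise, the cutoff chosen for $g_*$ in Lemma~\ref{lem:upper} works for every $g$. By \eqref{eq:order}, that lemma holds uniformly for $\|g\|\le1$, and hence for the $V$-valued version of $F$. Together with $\|U_\alpha\|\ge|\ip{g_*}{U_\alpha}|$, this proves \eqref{eq:size} for $\|U_\alpha\|$.

The proofs of Theorems~\ref{thm:nterm} and~\ref{thm:alg} use only these facts, the Neumann series and Cauchy's estimates, so they apply to $U$. The interpolant takes its values in the span of at most $N$ solutions, which bounds the width.
\end{proof}

\subsection{Results for the diffusion equation}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By \eqref{eq:rodrigues}, the PC coefficients of $y\mapsto(1-\xi\cdot y)^{-1}$ are
\begin{equation}\label{eq:k}
k_\alpha(\xi)=M_\alpha\,\E\Big[\frac{\pi(\xi,Y)^\alpha}{1-\xi\cdot Y}\Big].
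\end{equation}

(a) We may assume $\Sigma_\eps\neq\emptyset$. For a unit vector $v$, the point $(\ip{v}{A_jv})_j$ is the mean of $-(b_1,\dots,b_d)/a_0$ under the probability measure $a_0|\nabla v|^2dx$. It therefore lies in $K$. Lemma~\ref{lem:weyl}, applied to $A$ itself, gives a distribution $W^0$ supported in $K$. Summing the Neumann series gives $u(y)=\ip{W^0}{(1-\xi\cdot y)^{-1}}$ on $\Gamma$, and so $c_\alpha=\ip{W^0}{k_\alpha}$.

Let $K_\eta$ be the closed complex $\eta$-neighborhood of $K$, with $\eta$ small. Since $k_\alpha$ is holomorphic there, Cauchy's estimates and \eqref{eq:k} give
\[
|c_\alpha|/M_\alpha\le C_\eta\max_{\xi\in K_\eta,\ t\in\Gamma}|\pi(\xi,t)^\alpha| .
\]
Let $\omega\in\R_+^d$ with $|\omega|=1$. Because $E$ has density zero, there are $\alpha\equiv\eps$ outside $E$ with $|\alpha|\to\infty$ and $\alpha/|\alpha|\to\omega$. Taking $|\alpha|$th roots and using \eqref{eq:size}, we obtain $e^{h_\eps(\omega)}\le\max_{K_\eta\times\Gamma}\prod_j|\pi_j|^{\omega_j}$. Now let $\eta\to0$.

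(b) For each $\eps$ and each rational open ball $O\subset\R_+^d$, the pairs $(f,g)$ for which $W_\eps$ vanishes on $O$ form a closed set. By bilinearity, this set is either all of $V\times V$ or nowhere dense. Remove the nowhere dense ones, and let $(f,g)$ belong to the remaining dense $G_\delta$ set. If $O$ misses $\Sigma_\eps(f,g)$, then $W_\eps$ vanishes on $O$ for \emph{all} data.

Let $\xi$ be the value of $-(b_1,\dots,b_d)/a_0$ at a Lebesgue point $x_0$, and suppose that all $\xi_j\ne0$. Let $v_k$ be normalized rescalings of a fixed bump function that concentrate at $x_0$. Then
\[
\|(A_j-\xi_j)v_k\|^2\le\int|b_j/a_0+\xi_j|^2\,a_0|\nabla v_k|^2\,dx\to0 .
\]
So the outputs with data $(v_k,v_k)$ converge uniformly to $(1-\xi\cdot y)^{-1}$. By \eqref{eq:k}, the moments of their distributions converge to those of the positive measure
\[
\varphi\mapsto\E\big[\varphi(\pi(\xi,Y))/(1-\xi\cdot Y)\big].
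\]
By \eqref{eq:order} and the density of polynomials in $C^m(\Gamma)$, the distributions themselves converge to it.

This measure is carried by a single open orthant, so nothing cancels when its part of parity $\eps$ is formed. The support of that part contains $(|\pi_j(\xi,t)|)_j$ for every $t\in(-1,1)^d$. Every rational ball $O\subset\R_+^d$ around such a point must therefore meet $\Sigma_\eps(f,g)$, so the point belongs to $\Sigma_\eps(f,g)$. Values at Lebesgue points are dense in $\mathcal R$. By continuity of $\prod_j|\pi_j|^{\omega_j}$, we conclude that $h_\eps\ge h^*_{\mathcal R}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For symmetric affine problems, the form of the GenMod model is a consequence of the equation. Two modifications are needed in general: the rate vector must be allowed to depend on the direction of the multi-index, and the parity classes must be treated separately. With these changes, the model locally describes the magnitudes and relative signs of almost all coefficients. The resulting redundancy lets Algorithm~\ref{alg} outperform the best $N$-term approximation of every nondegenerate QoI at large sample sizes. Unlike the model of \cite{WD}, its generative part has a number of parameters that grows with $N$.

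The results have three limits. First, they are asymptotic for fixed $d$. We give no rate in Theorem~\ref{thm:law} and no problem-independent bound on $\mu$ or $N_0$. In particular, we do not explain the regime $N\approx d$ tested in \cite{WD}. Second, Theorem~\ref{thm:alg} counts only PDE solves, at adaptively chosen points. The optimizations in Algorithm~\ref{alg} are not claimed to be efficient. Third, the explicit bounds of Theorem~\ref{thm:explicit} can differ when $\mathcal R$ is not convex, which is typical of Karhunen--Lo\`eve expansions. It remains open whether the convex hull gives the exact rate for generic smooth coefficients.

\end{document}
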